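# Nearly Tight Partition Bounds for Crashing an Activity Network with Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the decomposition algorithm of Yang and Morton for crashing an activity network under one random disruption. It partitions the range of each start time into intervals, with one binary variable per interval, and its convergence proof needs a breakpoint for every scenario. We determine the worst-case number of intervals required, up to a logarithmic factor. Suppose there are $n$ activities, each with at most one crashing option, and $N$ scenarios with distinct disruption times. Suppose also that disruptions only lengthen activities and that crashing leaves at least a fraction $\alpha$ of every duration. For $\alpha>0$, we show that $O(n^2\log n/(\alpha\epsilon))$ intervals give a relative gap of $\epsilon$, regardless of $N$. For $\alpha\le1/2$ and $\epsilon\le1/100$, we construct instances that require $\Omega(n\min\{N,n/(\alpha\epsilon)\})$ intervals. This holds for any breakpoints and any single-scenario cuts that are convex on each cell of the partition. Branching into $K$ leaves, with $K$ below a bound exponential in $n$, weakens the lower bound by at most a factor $O(1+\log K)$.

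## 1 Introduction

Crashing, the use of a budget to shorten the activities of a project, has been treated as a linear program since Kelley (1961) and Fulkerson (1961). Yang and Morton (2022) add a disruption, random in timing and magnitude, that alters the activities yet to start. They prove that the resulting two-stage problem is NP-hard. They solve it by a Benders decomposition whose master problem assigns each start time to an interval of a partition. Finer partitions give tighter cuts at the price of more binary variables. Their convergence proof (Proposition 7 and Theorem 8) falls back on the finest partition, which needs about as many binary variables as the extensive formulation.

Related devices are common in stochastic integer programming. Zou et al. (2019) bound the size of a binary expansion of the state under Lipschitz assumptions, and Zhang and Sun (2022) give upper and lower iteration bounds for Lipschitz-regularized value functions. The recourse function here is discontinuous, and we seek bounds on relative error that involve no Lipschitz constant. Yang and Yang (2025) combine added binary state variables with Lagrangian cuts, and Deng and Xie (2024) use cuts with a kink in each coordinate. Song and Luedtke (2015) show that small partitions of the *scenario set* suffice for linear programs with simple recourse.

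Another line of work concerns the strength of bounds computed one scenario at a time. Such bounds can lie below the convex envelope of the expected recourse function (van der Laan and Romeijnders 2024). Robertson et al. (2025) study their convergence order under spatial branching, and Dey et al. (2026) bound the resulting trees for random packing problems. For the crashing model, we know of no earlier bound on partition size beyond the finest partition.

In this paper we show how far that guarantee can be improved when disruptions only lengthen activities and occur at distinct times. The answer depends on the fraction $\alpha$ of a duration that crashing cannot remove. With at most one crashing option per activity, $0<\alpha\le 1/2$, and a gap $0<\epsilon\le1/100$, the worst-case number of intervals is
$$n\min\{|\Omega|,\ n/(\alpha\epsilon)\},$$
up to constants and a factor $\log n$. The upper bound holds for the linear programming cuts of Yang and Morton. The lower bound holds even for exact convex envelopes, so stronger linear single-scenario cuts cannot improve it. The hard instances use precedence-dependent durations, which the model allows, and exponentially large numbers.

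Section 2 states the model and its relaxation. Section 3 proves the lower bound, including its extension to branch-and-cut. Section 4 gives two examples, one showing that the published refinement rule can be far from the best possible. Section 5 constructs a small partition, and Section 6 concludes.

## 2 Problem Formulation

Nomenclature:

| | |
|---|---|
| $I$, $\mathcal A$ | activities and precedence arcs, with $n=\lvert I\rvert$; |
| $J_i$ | crashing options of $i$, with $J=\max\{1,\max_i\lvert J_i\rvert\}$; |
| $\Omega$ | disruption scenarios; |
| $D_{ik}$, $d^\omega_{ik}$ | nominal length of arc $(i,k)$, and its increase in scenario $\omega$; |
| $e_{ij}$, $b_{ij}$, $\bar x_{ij}$ | effectiveness, unit cost, and upper bound (at most 1) of an option; |
| $B$ | budget; |
| $H^\omega$, $p^\omega$, $p^0$ | disruption time, its probability, and the probability of no disruption; |
| $t_i$, $x_{ij}$ | nominal start times and crashing decisions; |
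| $t_i^\omega$, $x^\omega_{ij}$ | their counterparts in scenario $\omega$; |
| $G_i$, $z_{ij}$ | indicator that $i$ starts after the disruption, and the product $G_ix^\omega_{ij}$. |

The network is acyclic, and every activity lies on a path from the source $S$ to the terminal $T$. All data are nonnegative; in particular, $d^\omega_{ik}\ge0$. We assume $H^1<\dots<H^{|\Omega|}$, $p^\omega>0$, and $e_{ij}\le1-\alpha$ for some $\alpha\in[0,1]$.

A *plan* is a pair $(t,x)$ with $t\ge0$ and
$$t_k-t_i\ge D_{ik}\Big(1-\sum_je_{ij}x_{ij}\Big)\qquad\forall (i,k)\in\mathcal A, \tag{1a}$$
$$\sum_{i,j}b_{ij}x_{ij}\le B,\qquad\sum_jx_{ij}\le1,\qquad0\le x_{ij}\le\bar x_{ij}. \tag{1b}$$
Given a plan, $f^\omega(t,x)$ is the minimum of $t^\omega_T$ subject to (1b) for $x^\omega$ and
$$t^\omega_k-t^\omega_i\ge D_{ik}\Big(1-\sum_je_{ij}x^\omega_{ij}\Big)+d^\omega_{ik}\Big(G_i-\sum_je_{ij}z_{ij}\Big), \tag{2a}$$
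$$|t^\omega_i-t_i|\le M'G_i,\qquad|x^\omega_{ij}-x_{ij}|\le\bar x_{ij}G_i,\qquad t^\omega_i\ge H^\omega G_i, \tag{2b}$$
$$\max\{0,\ x^\omega_{ij}+\bar x_{ij}(G_i-1)\}\le z_{ij}\le\min\{x^\omega_{ij},\ \bar x_{ij}G_i\}. \tag{2c}$$
Here $G_i$ is binary, with $G_i=1$ if $t_i>H^\omega$ and $G_i=0$ if $t_i<H^\omega$. The constant $M'$ is large enough not to bind when $G_i=1$. Thus an activity with $G_i=0$ follows the plan. An activity with $G_i=1$ may be replanned, and its arcs have length $(D_{ik}+d^\omega_{ik})(1-\sum_je_{ij}x^\omega_{ij})$.

The optimal value $z^*$ is the minimum over plans of
$$\Phi(t,x)=p^0t_T+\sum_\omega p^\omega f^\omega(t,x).$$
Let $T_{\max}$ be $H^{|\Omega|}$ plus the length of the longest nominal path. By Proposition 5 of Yang and Morton, we may restrict plans to $t_i\le T_{\max}$, and we do so.

**Definition 1.** *A* partition *$\mathcal P$ divides $[0,T_{\max}]$ into closed intervals, separately for each activity. The endpoints are* breakpoints*, and the* size *$|\mathcal P|$ is the total number of intervals. A* cell *$y$ selects one interval per activity. A point $(t,x,y)$ is* feasible *if $(t,x)$ is a plan and each $t_i$ lies in its selected interval.*

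The subproblem of Yang and Morton, their model (16), relaxes $G_i$ to $[0,1]$. If $y$ selects $[a,a']$ for activity $i$, it imposes
$$G_i=1\ \text{ if }H^\omega\le a,\qquad G_i=0\ \text{ if }H^\omega\ge a',\qquad\frac{t_i-H^\omega}{a'-H^\omega}\le G_i\le\frac{t_i-a}{H^\omega-a}\ \text{ otherwise}. \tag{3}$$
Let $f^\omega_{\mathcal P}(t,x,y)$ be the value of this linear program, and put $\Phi_{\mathcal P}=p^0t_T+\sum_\omega p^\omega f^\omega_{\mathcal P}$. Let $z_{\mathcal P}$ be the minimum of $\Phi_{\mathcal P}$ over feasible points. This is the bound reached by their master problem once no cut is violated. They show that $z_{\mathcal P}\le z^*$, with equality when every disruption time is a breakpoint of every activity.

## 3 A Lower Bound on Partition Size

Our construction repeats, at many scales of cost, an effect visible in Example 1 of Yang and Morton: money committed before a disruption is unavailable after it. An activity $g_i$ must spend half of the remaining budget. An activity $v_i$, which would need that money if disrupted, starts a fixed time later. A disruption between the two starts is expensive. The pair can slide along the time axis at almost no change in expected span, but each individual scenario sees a non-convex function of its position.

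Fix $\alpha\in[0,1/2]$, a power of two $m\ge1$, and an integer $r\ge9$. Put
$$N=(2m+1)r,\qquad\ell=\lfloor2\alpha r/3\rfloor+1,\qquad\Lambda=200\cdot2^mN(N+1),\qquad W=600\Lambda(N+1).$$
Then $2\ell+1\le r$ and $\alpha r\le3\ell/2$. The network has $n=2m+5$ activities. It consists of the chain
$$S\to g_1\to v_1\to g_2\to\dots\to g_m\to v_m\to u\to c\to v_{m+1}\to T$$
and the arcs $(g_i,c)$ and $(v_i,T)$ for $i\le m$. The data are as follows.

- **Durations.** We set $D_{g_iv_i}=2\ell+1$, $D_{g_ic}=2\Lambda$ and $D_{uc}=\Lambda$. All others are zero.
- **Crashing.** Each $g_i$ has one option of effectiveness $1/2$, and each $v_i$ has one of effectiveness $1-\alpha$. The unit cost is $2^{m-i}$ for $g_i$ and $v_i$ when $i\le m$, and 1 for $v_{m+1}$. All upper bounds are 1, and $B=2^m$. No other activity can be crashed.
- **Scenarios.** There are $N+1$, each of probability $p=1/(N+1)$. Scenario $\omega\le N$ occurs at time $\omega$ and adds $W$ to every arc $(v_i,T)$, $i\le m+1$. Scenario $N+1$ occurs at time $\Lambda+N+1$ and adds $NW$ to the arc $(c,v_{m+1})$.

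Write $V=\alpha N+(1-\alpha)m\ell/2$. Then $V\le N$. Since $N\le3mr$, we also have $V\le5m\ell$.

**Lemma 1.** *In this instance, $z^*\ge pW(V-1/200)$.*

*Proof of Lemma 1.* Consider any plan. If $t_c>\Lambda+N+1$, the last scenario alone contributes $pWN\ge pWV$. Otherwise the arcs into $c$ give $t_u\le N+1$ and $x_{g_i}\ge1-(N+1)/\Lambda$.

The open intervals $(t_{g_i},t_{v_i})$, $i\le m$, are disjoint and lie in $[0,N+1]$. Each has length at least $\ell+1/2$, so it contains at least $\ell$ of the times $1,\dots,N$.

Let $\omega$ lie in the $i$-th interval. Activities $g_1,\dots,g_i$ have started, so the remaining budget is at most $2^{m-i}+\eta$, where $\eta=2^m(N+1)/\Lambda=1/(200N)$. Activities $v_i,\dots,v_{m+1}$ have not started, and their unit costs sum to $2^{m-i+1}$. One of them therefore receives at most $1/2+\eta$ units of crashing. Hence $f^\omega\ge W((1+\alpha)/2-\eta)$.

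In every other scenario $\omega\le N$, activity $v_{m+1}$ has not started, because $t_{v_{m+1}}\ge\Lambda>N$. Hence $f^\omega\ge\alpha W$. Summing gives $\Phi\ge pW(V-N\eta)$. □

We next describe a family of nearly optimal plans. Call $s\in\mathbb Z^m$ *admissible* if $s_1\ge0$, $s_{i+1}\ge s_i+\ell+1$, and $s_m+\ell\le N$. Its plan crashes every $g_i$ fully and nothing else, and has
$$t_S=0,\quad t_{g_i}=s_i+\tfrac14,\quad t_{v_i}=s_i+\ell+\tfrac34,\quad t_u=N+\tfrac34,\quad t_c=t_{v_{m+1}}=t_T=\Lambda+N+\tfrac34 .$$
This plan satisfies (1), and no start time equals a disruption time. Call a scenario $\omega$ *exposed* if $s_i<\omega\le s_i+\ell$ for some $i$. Exactly $m\ell$ scenarios are exposed.

**Lemma 2.** *For the plan of an admissible $s$, we have $f^{N+1}\le3\Lambda$ and*
$$f^\omega\le3\Lambda+\alpha W+\tfrac{1-\alpha}{2}\,W\cdot\mathbf 1[\omega\text{ is exposed}]\qquad(\omega\le N). \tag{4}$$
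*The expectation of these upper bounds is $pW(V+1/200)$.*

*Proof of Lemma 2.* In the last scenario every activity has started, so $f^{N+1}=t_T\le3\Lambda$.

For $\omega\le N$, suppose that among the $g$-activities exactly $g_1,\dots,g_i$ have started, where $i\ge0$. Spend nothing on the others, which leaves $2^{m-i}$. If $\omega$ is not exposed, the $v$-activities yet to start are $v_{i+1},\dots,v_{m+1}$, and we can crash them fully. If it is exposed, they are $v_i,\dots,v_{m+1}$, and we can give each half a unit.

Start every remaining activity as early as possible. Each one other than $T$ starts by time $N+m(2\ell+1)+2\Lambda\le3\Lambda$. Only arcs into $T$ are lengthened, so (4) follows. The last claim holds because $3\Lambda=pW/200$. □

The following definition captures what a decomposition algorithm has established when it stops.

**Definition 2.** *A* single-scenario certificate *of accuracy $\epsilon$ is a finite set of nodes. Each node has its own partition, a set $Y$ of its cells, and functions $\varphi^\omega(t,x,y)$, such that:*

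1. *every plan lies in a cell $y\in Y$ of some node;*
2. *for fixed $x$ and $y\in Y$, each $\varphi^\omega$ is convex in $t$ over the feasible points;*
3. *$\varphi^\omega\le f^\omega$ at feasible points with $y\in Y$ at which no $t_i$ equals $H^\omega$; and*
4. *$p^0t_T+\sum_\omega p^\omega\varphi^\omega\ge(1-\epsilon)z^*$ at all feasible points with $y\in Y$.*

On termination, Algorithm 1 of Yang and Morton yields such a certificate with one node and $\varphi^\omega=f^\omega_{\mathcal P}$. The leaves of their branch-and-cut Algorithm 2 also form one. The definition further allows arbitrary breakpoints and cuts that exploit the first-stage constraints, up to the convex envelope of each $f^\omega$ on each cell.

**Theorem 3.** *Consider the instance above, and let $0\le\epsilon\le1/100$. Every single-scenario certificate of accuracy $\epsilon$ with $K<e^{m/8}$ nodes has a node whose partition satisfies*
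$$|\mathcal P|\ \ge\ \frac{c_0\,m}{1+\ln K}\,\min\Big\{N,\ \frac{m}{\alpha\epsilon}\Big\},$$
*where $c_0=1/30000$. The minimum is read as $N$ when $\alpha\epsilon=0$.*

*Proof of Theorem 3.* Put $h=\max\{1,\lceil100\epsilon\ell\rceil\}$, so that $h\le\ell$. Call $s\in\mathbb Z^m$ *spaced* if $s_1\ge r$, $s_{i+1}\ge s_i+r$, and $s_m\le N-r$. Since $2\ell+1\le r$, a spaced vector is admissible and remains so when one coordinate changes by $\pm h$.

Given a node and a spaced $s$, call pair $i$ *free* if neither $g_i$ nor $v_i$ has a breakpoint within distance $h$ of its start time.

*Step 1: no spaced $s$ has at least $m/2$ free pairs at every node.* Suppose one does, and take a node and a cell $y\in Y$ containing its plan.

Let pair $i$ be free. Changing $s_i$ by $\pm h$ gives two plans in the same cell, with the same $x$, whose midpoint is the plan of $s$. Each of the $h$ scenarios $s_i+1,\dots,s_i+h$ is exposed under $s$, but not after the change by $+h$. By conditions 2 and 3, $\varphi^\omega$ at the plan of $s$ is at most the average of the two bounds (4). This improves (4) by at least $(1-\alpha)W/4\ge W/8$.

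Different pairs concern different scenarios. For all remaining scenarios we use condition 3 and Lemma 2 directly. Thus
$$\sum_\omega p\,\varphi^\omega\le pW\Big(V+\frac1{200}-\frac{mh}{16}\Big).$$
By condition 4 and Lemma 1, the left side is at least $pW(V-\epsilon V-1/200)$. Since $\epsilon V\le5\epsilon m\ell\le mh/20$, we obtain $mh/80\le1/100$. This is false, as $mh\ge1$.

*Step 2: small partitions would leave such an $s$.* Let $\tau$ be the least power of two exceeding $8\ln K$. Then $\tau$ divides $m$, and $\tau\le16(1+\ln K)$. Put $\mu=m/\tau$. Draw $\sigma_1,\dots,\sigma_\tau$ independently and uniformly from $\{0,\dots,\mu r-1\}$, and set
$$s_{(k-1)\mu+j}=2(k-1)\mu r+jr+\sigma_k\qquad(1\le k\le\tau,\ 1\le j\le\mu).$$
This vector is always spaced.

Suppose every node has $|\mathcal P|\le m^2r/(12h\tau)$, and fix one node. It has fewer than $|\mathcal P|$ breakpoints other than $0$ and $T_{\max}$, and those two are too distant to matter. A breakpoint of $g_i$ or $v_i$ prevents pair $i$ from being free for at most $2h+1\le3h$ of the $\mu r$ values of $s_i$. So the expected fraction of pairs that are not free is at most
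$$\frac{3h|\mathcal P|}{m\mu r}\le\frac14 .$$
This fraction is an average of $\tau$ independent variables in $[0,1]$. By the inequality of Hoeffding (1963), it exceeds $1/2$ with probability at most $e^{-\tau/8}<1/K$. A union bound over the nodes gives an $s$ that contradicts Step 1.

Hence some node has $|\mathcal P|>m^2r/(12h\tau)$. Finally, $h\le67\alpha\epsilon r+2$ and $mr\ge N/3$, so
$$\frac{mr}{h}\ge\frac1{134}\min\Big\{N,\frac m{\alpha\epsilon}\Big\}.$$
The theorem follows because $12\cdot16\cdot134<30000$. □

The theorem also covers the single-scenario ReLU Lagrangian cuts of Deng and Xie (2024). These are affine in $t$ on each cell once the coordinates of their trial points are made breakpoints. A master problem built from $R$ trial points then has $|\mathcal P|\le n(R+1)$, so it needs $R+1=\Omega(\min\{N,m/(\alpha\epsilon)\})$.

## 4 Illustration via Examples

Section 5 shows that for $\alpha>0$ the partition need not grow with the number of scenarios. Two examples show what this conclusion depends on. The first shows that $\alpha>0$ is necessary.

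**Example 1.** Take $m=1$ and $\alpha=0$ in Section 3, and let $r$ grow. The network has seven activities, yet by Theorem 3 a single master problem needs a number of intervals linear in $|\Omega|$ to prove a 1% gap. So when an activity can be crashed to zero duration, the finest partition is optimal in the worst case, up to a constant factor. □

The second shows that the choice of breakpoints matters. For each activity $i$, rule (31) of Yang and Morton adds the disruption times of up to $N_p$ scenarios with the largest scores. When $t_i>H^\omega$, the score is $\max_kd^\omega_{ik}(1-G^\omega_i)$, evaluated in the relaxed subproblem.

**Example 2.** Let $N\ge3$ and $W=100N^2$. Consider the serial network $S\to1\to2\to3\to T$ with $D_{12}=2$, $D_{3T}=W$, and all other durations zero. Activities 1 and 3 can be crashed, with effectiveness $1/2$, unit cost and unit upper bound, and $B=1$. Let $p^0=1/2$, $p^\omega=1/(2N)$, and $1<H^1<\dots<H^N<3/2$. Scenario $\omega$ adds $d^\omega=W(2-\omega/N)/16$ to arc $(2,3)$. Write $C_k=\sum_{\omega\le k}p^\omega d^\omega$, so that $C_k\le W/16$.

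For any partition, $\Phi_{\mathcal P}\ge W/2+\sum_\omega p^\omega d^\omega G_2^\omega$. If $t_2\le3/2$, then $x_3\le1/2$, so $t_T\ge3W/4$ and $\Phi_{\mathcal P}\ge5W/8$.

The plan with $x_3=1$ and earliest starts has $t_2=2$ and value $W/2+2+C_N<5W/8$. If activity 2 has the breakpoint $H^N$, then every feasible point with $t_2>3/2$ has $G^\omega_2=1$ for all $\omega$, and so has at least this value. Hence $z^*=W/2+2+C_N$, and this one breakpoint closes the gap.

Now suppose the interior breakpoints of activity 2 are $H^1,\dots,H^k$, with $k\ge0$. At the same plan, (3) permits $G^\omega_2\le1/W$ for $\omega>k$. Thus $z_{\mathcal P}\le W/2+C_k+3$.

Every minimizer of $\Phi_{\mathcal P}$ therefore has $t_2>3/2$. It then has $G_2^\omega=1$ for $\omega\le k$, and so $d^\omega G^\omega_2\le6N$ for $\omega>k$. Consecutive values of $d^\omega$ differ by more than $6N$, so the largest scores belong to $k+1,k+2,\dots$, in that order. By induction, the rule adds the disruption times from left to right.

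While $k\le N/2$, the gap is at least $W/64-3$, which exceeds 1% of $z^*$. Their Algorithm 1 with this rule thus adds more than $N/2$ breakpoints, although one suffices. □

## 5 A Partition Algorithm

We now assume $\alpha>0$ and give all activities the same breakpoints. For each activity and scenario, define
$$w^\omega_i=H^\omega+\big(\text{length of the longest }i\text{–}T\text{ path under arc lengths }D+d^\omega\big).$$
Throughout this section, $(t,x,y)$ is a feasible point. By (1a), $t$ is nondecreasing along arcs. We bound both the relaxed value and its error in terms of $w$, and then choose breakpoints that make the error small relative to the value.

### 5.1 Bounding the Relaxation

**Proposition 4.** *If $H^\omega\le a<t_i$ for some breakpoint $a$, then $f^\omega_{\mathcal P}\ge\alpha w_i^\omega$.*

*Proof of Proposition 4.* Activity $i$ and all its descendants start after $a$, so (3) gives them $G=1$. Then $t^\omega_i\ge H^\omega$, and each of their arcs retains at least a fraction $\alpha$ of its length $D+d^\omega$. □

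If $H^\omega$ is a breakpoint, (3) fixes $G$ at a binary vector allowed in (2). Hence $f^\omega\le f^\omega_{\mathcal P}$, and there is no error.

Otherwise $a<H^\omega<a'$ for some interval $[a,a']$. Split the activities into
$$E=\{i:t_i\le a\},\qquad F=\{i:a<t_i<a'\},\qquad L=\{i:t_i\ge a'\}.$$
Constraints (3) force $G=0$ on $E$ and $G=1$ on $L$, including at the endpoints $a$ and $a'$. Let $\bar\beta$ be the budget the plan leaves after paying for $E$, and $\underline\beta$ the budget it leaves after paying for $E\cup F$.

For $k\notin E$, define the release time
$$R_k=\max\Big\{H^\omega,\ \max_{i\in E:\,(i,k)\in\mathcal A}\Big[t_i+D_{ik}\Big(1-\sum_je_{ij}x_{ij}\Big)\Big]\Big\}.$$
Paths starting in $L$ stay in $L$. For crashing decisions $\xi$ on $L$, let $\lambda_k(\xi)$ be the length of the longest $k$–$T$ path under the disrupted, crashed lengths. Define
$$\psi(\beta)=\min_\xi\Big\{\max_{k\in L}\,[R_k+\lambda_k(\xi)]\ :\ \xi\text{ satisfies (1b) with budget }\beta\Big\},$$
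with $\psi=0$ if $L$ is empty. As the value of a linear program, $\psi$ is convex, nonincreasing and piecewise linear on $[0,\infty)$.

**Proposition 5.** *If $a<H^\omega<a'$, then*
$$f^\omega(t,x)\le f^\omega_{\mathcal P}(t,x,y)+2\sum_{i\in F}w^\omega_i+\psi(\underline\beta)-\psi(\bar\beta).$$

*Proof of Proposition 5.* If $T\in E$, both values equal $t_T$. Suppose $T\notin E$, and take an optimal relaxed solution, with value $\varphi\ge0$. (If none exists, the claim is trivial.)

This solution follows the plan on $E$. It therefore spends at most $\bar\beta$ on $L$, and it has $t^\omega_k\ge R_k$ for $k\in L$. Thus
$$\varphi\ge\psi(\bar\beta). \tag{5}$$
The right side of (2a) is always at least $-d^\omega_{ik}$. Summing along a path to $T$ gives $t^\omega_k\le\varphi+w^\omega_k$. For $k\in F$ we have $R_k\le\max\{H^\omega,t^\omega_k\}$, and so
$$R_k\le\varphi+w^\omega_k. \tag{6}$$

We now build a solution of the unrelaxed subproblem. Set $G_i=1$ exactly when $t_i>H^\omega$. Keep $x$ on $E\cup F$, and use a minimizer for $\psi(\underline\beta)$ on $L$. Start each activity with $G_i=1$ as early as possible, but not before $H^\omega$. This is feasible because the activities with $G_i=0$ are closed under taking predecessors.

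Any activity $k\notin E$ that starts later than $R_k$ has $G_k=1$ and a tight incoming arc from outside $E$. Tracing such arcs back from $T$, we reach an activity $k\notin E$ that starts by $R_k$. The span is then at most $R_k$ plus the length of a $k$–$T$ path.

If $k\in L$, this is at most $\psi(\underline\beta)$, which by (5) is at most $\varphi+\psi(\underline\beta)-\psi(\bar\beta)$. If $k\in F$, it is at most $R_k+w^\omega_k$, which by (6) is at most $\varphi+2w_k^\omega$. Both error terms are nonnegative, so the claim follows. □

### 5.2 Sensitivity to the Remaining Budget

The difference $\psi(\underline\beta)-\psi(\bar\beta)$ is the source of error exploited in Section 3. It can be a constant fraction of the span in many intervals at once. The next result shows that each option contributes to it mainly when the remaining budget is comparable to the option's cost.

**Proposition 6.** *At every $\beta>0$ where $\psi$ is differentiable,*
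$$-\psi'(\beta)\le4\sum_{i\in L}w^\omega_i\sum_{j:\,b_{ij}>0}\min\Big\{\frac{b_{ij}}{\beta^2},\ \frac1{b_{ij}}\Big\}.$$

*Proof of Proposition 6.* Put $\gamma=-\beta\psi'(\beta)$, and assume $\gamma>0$. A minimizer $\xi$ for $\psi(\beta)$ then spends all of $\beta$, so the shares $\sigma_{ij}=b_{ij}\xi_{ij}/\beta$ sum to one.

Setting the options in a set $A$ to zero saves $\beta\sigma(A)$, where $\sigma(A)$ is their total share. By convexity, this raises the objective by at least $\gamma\sigma(A)$. On the other hand, a path grows by at most its uncrashed length from its first affected activity onward. For a single option $(i,j)$, it grows by at most $w_i^\omega\xi_{ij}$. Hence
$$\gamma\sigma(A)\le\max_{(i,j)\in A}w^\omega_i,\qquad\qquad\gamma\le\frac{w^\omega_i\beta}{b_{ij}}\quad\text{whenever }\sigma_{ij}>0. \tag{7}$$

By the first inequality, the options with $w^\omega_i<\gamma/2$ have total share at most $1/2$. Consider any other option with $\sigma_{ij}>0$. Since $\xi_{ij}\le1$, it satisfies $\gamma\sigma_{ij}\le2w^\omega_ib_{ij}/\beta$. By the second inequality, it also satisfies $\gamma\sigma_{ij}\le w^\omega_i\beta/b_{ij}$. Summing over these options gives
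$$\frac\gamma2\le2\sum_{i\in L}w^\omega_i\sum_{j:\,b_{ij}>0}\min\Big\{\frac{b_{ij}}\beta,\frac\beta{b_{ij}}\Big\},$$
which is the claim. □

Index the intervals by $q$. For the sets and budgets of interval $q$, put $\kappa^q_i=0$ on $E$, $\kappa^q_i=2$ on $F$, and
$$\kappa^q_i=4\sum_{j:\,b_{ij}>0}\int_{\underline\beta}^{\bar\beta}\min\Big\{\frac{b_{ij}}{\beta^2},\frac1{b_{ij}}\Big\}\,d\beta\qquad\text{on }L.$$
These numbers depend on the plan but not on the scenario. Each activity belongs to $F$ for at most one $q$. The ranges $(\underline\beta,\bar\beta)$ of different intervals are disjoint, and each integrand has integral 2 over $(0,\infty)$. Propositions 5 and 6 therefore give, for $H^\omega$ interior to interval $q$,
$$f^\omega-f^\omega_{\mathcal P}\le\sum_i\kappa^q_iw^\omega_i,\qquad\text{where}\quad\sum_q\kappa^q_i\le2+8|J_i|\le10J. \tag{8}$$

### 5.3 Choosing the Breakpoints

Algorithm 1 scans the scenarios in time order and charges each to one activity. It places a breakpoint when the accumulated charges have grown enough in relative terms. The product of loads used to count breakpoints follows the determinant potential from online row sampling (Cohen et al. 2020).

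**Algorithm 1** Partition for a target value $Z>0$ and accuracy $\epsilon\in(0,1]$.

1. Set $\delta=\alpha\epsilon/(25J)$ and $s=0$. Make every activity active, with load $\nu_i=Z/(\alpha n)$. Start with the breakpoints $0$ and $T_{\max}$.
2. For $\omega=1,\dots,|\Omega|$, while some activity is active:
   - Choose an active $i$ maximizing $p^\omega w^\omega_i/\nu_i$, and call the maximum $\rho^\omega$.
   - Add $p^\omega w^\omega_i$ to $\nu_i$, and add $\rho^\omega$ to $s$.
   - If $\nu_i>2Z/\alpha$, deactivate $i$.
   - If $i$ was deactivated or $s>\delta$, make $H^\omega$ a breakpoint and reset $s=0$.
3. Give these breakpoints to every activity.

The algorithm needs one longest-path computation per scenario, and so $O(|\Omega||\mathcal A|)$ arithmetic operations.

**Theorem 7.** *Under the assumptions of Section 2 with $\alpha>0$, Algorithm 1 returns at most $30Jn\ln(2n)/(\alpha\epsilon)$ intervals per activity. Every feasible point with $\Phi_{\mathcal P}(t,x,y)\le Z$ satisfies*
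$$\Phi(t,x)\le\Phi_{\mathcal P}(t,x,y)+\epsilon Z.$$
*In particular, if $Z\ge z^*$, then $z^*-\epsilon Z\le z_{\mathcal P}\le z^*$.*

*Proof of Theorem 7.* The resets divide the scan into blocks, and at most $n$ blocks end in a deactivation. Step $\omega$ multiplies $\prod_i\nu_i$ by $1+\rho^\omega$. Every other completed block therefore contains no deactivation and multiplies this product by more than $1+\delta$.

Steps without a deactivation multiply each load by at most $2n$ in total. So the number of intervals is at most
$$1+n+\frac{n\ln(2n)}{\ln(1+\delta)}.$$
The stated bound follows from $n\ge2$ and $\ln(1+\delta)\ge0.98\,\delta$.

Now fix a feasible point with $\Phi_{\mathcal P}\le Z$. If $t_i>0$, let $a_i$ be the largest breakpoint strictly below $t_i$, and let $\hat\nu_i$ be the load of $i$ after all scenarios with $H^\omega\le a_i$ have been scanned. If $t_i=0$, let $\hat\nu_i$ be the initial load.

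Each scenario is charged to at most one activity. By Proposition 4, any charge included in $\hat\nu_i$ is at most $p^\omega f^\omega_{\mathcal P}/\alpha$. Hence
$$\sum_i\hat\nu_i\le\frac Z\alpha+\frac{\Phi_{\mathcal P}}\alpha\le\frac{2Z}\alpha. \tag{9}$$
In particular, each $i$ with $t_i>0$ is still active after time $a_i$ has been scanned.

Consider an interval $q=[a,a']$ and an activity with $\kappa^q_i>0$. Then $t_i>a$, so $a\le a_i$. No deactivation occurs at a scenario interior to $q$, and the values $\rho^\omega$ of those scenarios sum to at most $\delta$. So $i$ is active throughout them, with load at most $e^\delta\hat\nu_i$. By the choice of $\rho^\omega$,
$$\sum_{\omega:\,a<H^\omega<a'}p^\omega w^\omega_i\le\sum_{\omega:\,a<H^\omega<a'}\rho^\omega e^\delta\hat\nu_i\le\delta e^\delta\hat\nu_i .$$
Scenarios at breakpoints contribute no error. Combining this inequality with (8) and (9) gives
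$$\Phi-\Phi_{\mathcal P}\le\delta e^\delta\sum_i\hat\nu_i\sum_q\kappa_i^q\le\frac{20J\delta e^\delta Z}\alpha=0.8\,e^\delta\epsilon Z\le\epsilon Z .$$
The last claim follows by applying this to a minimizer of $\Phi_{\mathcal P}$. □

It is not necessary to know $z^*$. Let $Z$ be the value of any plan, run Algorithm 1, and minimize $\Phi_{\mathcal P}$. The resulting plan has value $U\le z_{\mathcal P}+\epsilon Z$. If $U\ge Z/2$, the relative gap is at most $2\epsilon$. Otherwise repeat with $Z=U$ and a fresh partition. Each repetition at least halves $Z$.

**Corollary 8.** *Let $J=1$, $0<\alpha\le1/2$ and $0<\epsilon\le1/100$, and let $n$ and $|\Omega|$ take the values allowed in Section 3. Over instances satisfying the assumptions of Section 2, the worst-case size of the smallest partition with $z_{\mathcal P}\ge(1-\epsilon)z^*$ is*
$$\Omega\Big(n\min\Big\{|\Omega|,\frac n{\alpha\epsilon}\Big\}\Big)\qquad\text{and}\qquad O\Big(n\min\Big\{|\Omega|,\frac{n\log n}{\alpha\epsilon}\Big\}\Big).$$

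*Proof of Corollary 8.* The lower bound is Theorem 3 with $K=1$. For the upper bound, take the smaller of the finest partition and that of Theorem 7 with $Z=z^*$. The case $z^*=0$ is trivial. □

## 6 Conclusions

We have bounded the size of the partitions needed to crash an activity network under a disruption that only lengthens activities. When crashing leaves a fixed fraction of every duration, the number of binary variables in the master problem can be made independent of the number of scenarios, the time horizon, the durations and the costs. In the worst case, the resulting dependence on $n$, $\alpha$ and $\epsilon$ cannot be improved by more than a factor of order $\log n$ using a single master problem with single-scenario cuts that are convex on each cell.

Several questions remain. We have not closed the logarithmic gap. We do not know whether Theorem 3 holds with unit costs, or with durations that do not depend on the successor. Theorem 7 bounds the partition, but not the number of cuts or the time to solve the master problem, and we have not tested Algorithm 1 computationally. Finally, cuts derived jointly from many scenarios, such as the scaled cuts of van der Laan and Romeijnders (2024), fall outside Definition 2 and may allow smaller partitions.
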